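# How to Make Sigma-Pi Neural Networks Store One Value per Parameter on Regular Training Sets

Claude

*Autonomous unpublished manuscript*

**Abstract**—*Lenze (1994) interpolated arbitrary real data on a regular grid of $M$ points in $\mathbb R^n$ by a three-layer network with more than $M$ hyperbolic sigma-pi units. We determine the asymptotically smallest number of units that can do this. For $n\ge2$ and grids whose sides tend to infinity, $(1+o(1))M/(n+2)$ hyperbolic units suffice, and so do $(1+o(1))M/(2^n+1)$ general sigma-pi units. The denominators are the numbers of parameters of one unit, and both bounds are sharp for Lipschitz activations. Up to a shift, the result covers every continuous sigmoidal function admitted by Lenze. It also covers the logistic function, which his hypothesis excludes. On cubical grids with even sides the asymptotics hold uniformly in the dimension.*

**Keywords**—Sigma-pi neural networks, Hyperbolic units, Interpolation, Memory capacity, Lattice packings, Multiplication table problem, Covering codes.

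## 1. INTRODUCTION

Sigma-pi units, which may multiply their inputs before weighting them, are a classical way to build nonlinear dependences into a feedforward network (cf. Rumelhart & McClelland, 1986; Giles & Maxwell, 1987). For $M$ values given on a regular grid in $\mathbb R^n$, Lenze (1994, Theorem 1) found an explicit interpolating network with one hidden layer of so-called hyperbolic units (cf. also Lenze, 1996, 2004). Only its output weights depend on the data, and every scheme of this kind needs at least $M$ units.

Fewer units suffice if the hidden weights are adapted as well. About $M/2$ first-order sigmoidal units interpolate on any point set (Sontag, 1992). For points in general position, a number of order $M/n$ is enough (cf. Baum, 1988, for binary values; Bubeck et al., 2020, and Madden & Thrampoulidis, 2024, for real values). The bound of Madden and Thrampoulidis, about $2M/n$ for generic points, is still more than twice the lower bound obtained by counting parameters. Moreover, general position results do not apply to grids. Treating the products of the inputs as new inputs does not help, because points on an axis-parallel line remain collinear.

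In the following, we show that on regular grids the parameter count is nevertheless attained asymptotically, with constant one, for both hyperbolic and general sigma-pi units.

## 2. NOTATION AND RESULTS

Let $n\ge2$ and $J_1,\dots,J_n\in\mathbb N$, and put

$$G:=\prod_{k=1}^n\{0,\dots,J_k\},\qquad m_k:=J_k+1,\qquad M:=\prod_{k=1}^n m_k,\qquad m:=\min_k m_k. \tag{1}$$

The output of a network is a sum of terms $\alpha\,\sigma(p(x))$, one for each hidden unit. We treat the two types of units in Lenze (1994) side by side. Here $r$ denotes the number of real parameters of a unit, including $\alpha$:

$$\text{hyperbolic:}\qquad p(x)=\rho\prod_{k=1}^n(x_k-d_k),\qquad r=n+2, \tag{2}$$

$$\text{general:}\qquad p(x)=\sum_{\varnothing\ne R\subset\{1,\dots,n\}}w_R\prod_{k\in R}x_k-\Theta,\qquad r=2^n+1. \tag{3}$$

Polynomials of the type under consideration are called *admissible*. Both classes are invariant under scalar multiplication and under invertible affine substitutions in each single variable. Hence the mesh width one in (1) is no restriction.

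Let $\mathcal N_N\subset\mathbb R^G$ be the set of functions on $G$ realized by networks with at most $N$ units. Let $W$ be the least $N$ with $\mathcal N_N=\mathbb R^G$. We write $\mathbf 1(\xi):=0$ for $\xi<0$ and $\mathbf 1(\xi):=1$ for $\xi\ge0$. Lenze's theorem gives $W\le\prod_k(m_k+1)$ for both types, provided that

$$\sigma(\xi)=\mathbf 1(\xi),\qquad|\xi|\ge2^{-n}. \tag{4}$$

We assume continuity, which cannot be omitted, and weaken (4).

**DEFINITION 1.** *Let $\sigma:\mathbb R\to\mathbb R$ be continuous with limits $0$ at $-\infty$ and $1$ at $+\infty$, and let $\psi:=\sigma-\mathbf 1$. We call $\sigma$ saturating if for every $\delta>0$ there is a $T>0$ such that*

$$|\psi(\zeta)|\le\delta|\psi(\xi)|\qquad\text{whenever }|\xi|\ge T\text{ and }|\zeta|\ge\tfrac32|\xi|. \tag{5}$$

REMARK. Every continuous $\sigma$ satisfying (4) is saturating, and so are the logistic and the Gaussian distribution functions. Neither monotonicity nor differentiability is required.

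**Standing assumptions.** From now on, $\sigma$ is saturating. For hyperbolic units, which have no threshold, we also assume $0<\sigma(0)<1$. If $\psi$ has bounded support, this can always be arranged by shifting $\sigma$.

For general units, a shift of $\sigma$ does not change $\mathcal N_N$. For this type we may therefore assume, if $\psi$ has bounded support, that the maximal half-lines on which $\sigma=0$ and $\sigma=1$ are $(-\infty,-b]$ and $[b,\infty)$ with $b>0$.

We proceed in three steps. First, we show that the $r-1$ inner parameters of a unit control $r-1$ neighbouring grid points. Second, we show that it suffices to realize all data near one function that can itself be produced with few units. Third, we pack the units so that each output weight controls one further point and such a function is available.

For the first step, let $e_1,\dots,e_n$ be the unit vectors and put

$$A:=\{0,e_1,\dots,e_n\}\ \text{(hyperbolic)},\qquad A:=\{0,1\}^n\ \text{(general)}.$$

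Thus $\#A=r-1$. Let $|a|:=a_1+\dots+a_n$ for $a\in\{0,1\}^n$, and let $S(x):=\operatorname{sgn}\prod_k(x_k-\frac12)$ for $x\in\mathbb Z^n$.

**LEMMA 1.** *For every $\delta\in(0,1]$ there are $\varepsilon\in(0,\|\psi\|_\infty]$, a sign $s$, real numbers $\eta_a$ $(a\in A)$ depending only on $|a|$, and admissible polynomials $p_t$ depending continuously on $t\in[-1,1]^A$, such that*

(i) *$\operatorname{sgn}p_t(x)=sS(x)$ for $x\in\mathbb Z^n$;*

(ii) *$|\psi(p_t(x))|\le\delta\varepsilon$ for $x\in\mathbb Z^n\setminus A$;*

(iii) *$t_a\,(\psi(p_t(a))-\eta_a)\ge\varepsilon$ whenever $a\in A$ and $t_a=\pm1$.*

*If $\psi$ has bounded support, the left side of* (ii) *vanishes.*

*Proof.* For $v\in(0,\infty)^A$ we first define an admissible $\Pi_v$ with $\Pi_v(a)=S(a)v_a$ on $A$ and $\operatorname{sgn}\Pi_v=S$ on $\mathbb Z^n$.

In the general case let $\Pi_v(x):=\sum_{a\in A}v_a\prod_k(x_k-1+a_k)$. For an integer $x_k$, each of $x_k$ and $x_k-1$ is zero or has the sign of $x_k-\frac12$. Their moduli add up to $|2x_k-1|$. Hence $S(x)\Pi_v(x)\ge\min_av_a\prod_k|2x_k-1|$, and in particular

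$$|\Pi_v(x)|\ge3\min_av_a,\qquad x\in\mathbb Z^n\setminus A. \tag{6}$$

In the hyperbolic case let $\Pi_v(x):=v_0\prod_k((1+\nu_k)x_k-1)$ with $\nu_k:=v_{e_k}/v_0$. The $k$th factor equals $-1$ at $x_k=0$ and $\nu_k$ at $x_k=1$. It is at most $-(2+\nu_k)$ for $x_k\le-1$ and at least $1+2\nu_k$ for $x_k\ge2$. A lattice point outside $A$ has two nonzero coordinates or a coordinate outside $\{0,1\}$. So if $v_*:=\min_kv_{e_k}\ge v_0$, then

$$|\Pi_v(x)|\ge\min\{v_*^2/v_0,\ v_*+2v_0\},\qquad x\in\mathbb Z^n\setminus A. \tag{7}$$

We shall choose $s$ and intervals $I_a=[v_a',v_a'']\subset(0,\infty)$, depending only on $|a|$, such that

$$\Delta_a:=|\psi(sS(a)v_a')-\psi(sS(a)v_a'')|>0.$$

Let $\eta_a$ be the mean of these two values of $\psi$, and let $\varepsilon:=\frac12\min_a\Delta_a$. Parametrize $v_a\in I_a$ affinely by $t_a\in[-1,1]$, so that the larger of the two values belongs to $t_a=1$. Then $p_t:=s\Pi_v$ satisfies (i) and (iii). It remains to make the choice so that (ii) holds. By (5), one of the following cases occurs.

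*Case 1: $\psi$ has bounded support.* Let $b:=\sup\{|\xi|:\psi(\xi)\ne0\}>0$. Then $\psi(\xi)=0$ for $|\xi|\ge b$, so it suffices to achieve $|\Pi_v|\ge b$ on $\mathbb Z^n\setminus A$.

For general units take $s:=1$ and $I_a:=[v_a',b]$, where $b/3<v_a'<b$ and $\psi(S(a)v_a')\neq0$. Our normalization makes this possible, and (6) applies.

For hyperbolic units choose $s$ such that $\psi(sS(e_1)v)\ne0$ for values $v<b$ arbitrarily close to $b$. The function $v\mapsto\psi(sS(0)v)$ is not constant on $(0,b)$, since it has a nonzero limit at $0$ and the limit $0$ at $b$. Choose $I_0\subset(0,b)$ with $\Delta_0>0$. Then take $I_{e_k}:=[v',b]$, where $\psi(sS(e_1)v')\ne0$ and $v'\in(v_0'',b)$ is so close to $b$ that $v'^2/v_0''\ge b$ and $v'+2v_0'\ge b$. Now (7) applies.

*Case 2: $\psi(\xi)\ne0$ for all large $|\xi|$.* Choose $T$ such that (5) holds with $\delta/4$ in place of $\delta$, and $\psi(\xi)\ne0$ for $|\xi|\ge T$. Take $s:=1$ and $v_a'':=\frac32v_a'$. For general units let all $v_a':=T$. For hyperbolic units let $v_0':=T$ and $v'_{e_k}:=3T$.

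On $\mathbb Z^n\setminus A$, (6) gives $|\Pi_v|\ge3T$ and (7) gives $|\Pi_v|\ge5T$. In both cases this is at least $\frac32\max_av_a'$. With $\psi_*:=\min_a|\psi(S(a)v_a')|>0$, condition (5) yields $\Delta_a\ge\psi_*/2$ and $|\psi(\Pi_v(x))|\le\delta\psi_*/4\le\delta\varepsilon$ for $x\notin A$. ■

For the second step we use the Poincaré–Miranda theorem (Miranda, 1940): a continuous map $\Phi:[-1,1]^G\to\mathbb R^G$ has a zero if $t_x\Phi_x(t)\ge0$ whenever $t_x=\pm1$.

**LEMMA 2.** *Let $g\in\mathbb R^G$, and let $F_t\in\mathcal N_N$ depend continuously on $t\in[-1,1]^G$. Suppose that there are signs $s_x$ and an $\varepsilon'>0$ such that*

$$s_xt_x\,(F_t(x)-g(x))\ge\varepsilon'\qquad\text{whenever }x\in G\text{ and }t_x=\pm1. \tag{8}$$

*Then $g$ is an interior point of $\mathcal N_N$. Moreover, if some interior point of $\mathcal N_N$ lies in the closure of $\mathcal N_E$, then $W\le N+E$.*

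*Proof.* If $\|f-g\|_\infty\le\varepsilon'$, the map $\Phi_x(t):=s_x(F_t(x)-f(x))$ has a zero, so $f\in\mathcal N_N$. Under the second hypothesis, some $g'\in\mathcal N_E$ is an interior point of $\mathcal N_N$. Then $\mathcal N_{N+E}\supset\mathcal N_N-g'$ contains a neighbourhood of $0$. Being closed under scalar multiplication, it equals $\mathbb R^G$. ■

The next lemma supplies functions that need few units.

**LEMMA 3.** *Let the polynomial $y$ take exactly $E$ values on $G$. Every $g\in\mathbb R^G$ that depends only on $y(x)$ lies in the closure of $\mathcal N_E$ in each of the following cases:*

(a) *the units are general and $y$ is admissible;*

(b) *the units are hyperbolic, and $y$ is admissible and positive on $G$;*

(c) *the units are hyperbolic, $y(x)=\sum_kc_kx_k$ with all $c_k>0$, and $\sigma$ is real analytic on $\mathbb R$ or piecewise polynomial with finitely many pieces.*

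*Proof.* Let $y_1<\dots<y_E$ be the values of $y$.

(a) Choose $\theta_i$ slightly below $y_i$. As $\rho\to\infty$, the units $\sigma(\rho(y-\theta_i))$ converge on $G$ to $\mathbf 1(y-\theta_i)$. These limits form a triangular basis of the functions of $y$.

(b) Iterating (5) with $\delta=\frac12$ gives $\psi(\xi)=O(1/|\xi|)$. Hence

$$\mathcal M(z):=\int_0^\infty\sigma(-\rho)\rho^{z-1}\,d\rho$$

converges absolutely for $0<z<1$, and $z\mathcal M(z)\to\sigma(0)\ne0$ as $z\downarrow0$. Suppose that $\sum_iw_i\sigma(-\rho y_i)=0$ for all $\rho>0$. Integration gives $\mathcal M(z)\sum_iw_iy_i^{-z}=0$. So $\sum_iw_iy_i^{-z}$ vanishes on an interval, and all $w_i$ are zero. Thus the vectors $(\sigma(-\rho y_i))_i$ span $\mathbb R^E$, and $E$ of them form a basis.

(c) For $\tau>0$ the polynomial $Y_\tau(x):=\prod_k(1+\tau c_kx_k)$ is hyperbolic, and $Y_\tau=1+\tau y+O(\tau^2)$ on $G$ as $\tau\downarrow0$.

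If $\sigma$ is piecewise polynomial, it vanishes on a maximal half-line $(-\infty,-\xi_0]$, and $\xi_0>0$. Near $\xi=0$ we have $\sigma(-\xi_0+\xi)=c\,\xi_+^d+O(|\xi|^{d+1})$ with $c\ne0$ and $d\ge1$, where $\xi_+:=\max\{\xi,0\}$. Therefore

$$c^{-1}(\xi_0\tau)^{-d}\,\sigma\big(-\xi_0(1-\tau\theta)Y_\tau\big)\to(\theta-y)_+^d .$$

Choosing $\theta$ slightly above each $y_i$ gives a triangular basis.

If $\sigma$ is analytic, infinitely many of its Taylor coefficients $\sigma_j$ at $0$ are nonzero. A relation $\sum_{i=0}^{E-1}w_i\rho^i\sigma^{(i)}(\rho)\equiv0$ implies $\sigma_j\sum_iw_i\,j(j-1)\cdots(j-i+1)=0$ for all $j$, so all $w_i$ vanish. Hence there are $\rho_1,\dots,\rho_E$ for which the matrix $(\rho_j^i\sigma^{(i)}(\rho_j))$ is invertible. For each $i<E$, some linear combination $f_i(\xi)$ of the functions $\sigma(\rho_j\xi)$ therefore equals $(\xi-1)^i+O(|\xi-1|^E)$ near $\xi=1$. Then $\tau^{-i}f_i(Y_\tau)\to y^i$. So every polynomial in $y$ of degree less than $E$ is a limit of combinations of the $E$ units $\sigma(\rho_jY_\tau)$. On $G$, $g$ is such a polynomial. ■

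For the third step put $c_k:=k$ for hyperbolic units and $c_k:=2^{k-1}$ for general units, and let

$$\varphi(x):=\sum_{k=1}^nc_kx_k,\qquad q:=2r+1,\qquad P:=rq. \tag{9}$$

In both cases $\varphi$ maps $A$ bijectively onto $\{0,\dots,r-2\}$.

**LEMMA 4.** *For some $N\le\frac1r\prod_k(m_k+3r)$, the set $\mathcal N_N$ has an interior point $g$ such that $g(x)$ depends only on $\varphi(x)\bmod P$.*

*Proof.* Take $\varepsilon,s,\eta_a,p_t$ from Lemma 1, for a $\delta$ to be fixed below.

*The packing.* Let $\Lambda:=\{\lambda\in\mathbb Z^n:\varphi(\lambda)\equiv0\bmod r\}$, and call $x$ a *hole* if $\varphi(x)\equiv-1\bmod r$. The sets $\lambda+A$, $\lambda\in\Lambda$, are disjoint, and their union consists of all lattice points except the holes. Put

$$K:=\Lambda\cap\prod_k[-r-1,J_k],\qquad L:=\Lambda\cap\prod_k[-r-1,J_k+r].$$

We use one unit for each $\lambda\in L$. Since $c_1=1$, a line parallel to the first axis contains at most $\lceil(m_1+2r+1)/r\rceil\le(m_1+3r)/r$ points of $L$. So $N:=\#L$ obeys the stated bound.

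*The output weights.* Let $\chi$ be the characteristic function of $Q:=\{1,\dots,r\}^n$. On $\mathbb Z^n$ we have

$$\sum_{j\in\{0,1\}^n}(-1)^{|j|}S(x-rj)=\prod_k\big(\operatorname{sgn}(x_k-\tfrac12)-\operatorname{sgn}(x_k-r-\tfrac12)\big)=2^n\chi(x).$$

For $\beta\in\mathbb R^K$, extended by zero, define

$$\alpha_\lambda(\beta):=s\,2^{1-n}\sum_{j\in\{0,1\}^n}(-1)^{|j|}\beta_{\lambda-rj},\qquad\lambda\in L.$$

Since $\mathbf 1(sS)=\frac12(1+sS)$ and $K+r\{0,1\}^n\subset L$, we obtain

$$\sum_{\lambda\in L}\alpha_\lambda(\beta)\,\mathbf 1(sS(x-\lambda))=\sum_{\mu\in K}\beta_\mu\,\chi(x-\mu)=:(B\beta)(x). \tag{10}$$

The cube $Q$ contains holes; let $h_0$ be the lexicographically first one. For every hole $h\in G$ we have $h-h_0\in K$, and $h$ is the first hole of $h-h_0+Q$. Thus the matrix $(\chi(h'-h+h_0))$, indexed by the holes $h',h\in G$, is triangular with unit diagonal. Consequently there is a linear map $\gamma:\mathbb R^G\to\mathbb R^K$, involving only the coordinates at holes, with

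$$(B\gamma(t))(h)=t_h\qquad\text{for all holes }h\in G. \tag{11}$$

*The function $g$.* Let $\omega:=e^{2\pi i/q}$. Since $0<c_k<q$, we may define

$$\beta^*_\mu:=s\,2^{n-1}\operatorname{Re}\Big(\omega^{\varphi(\mu)/r}\prod_k(1-\omega^{-c_k})^{-1}\Big),\qquad\mu\in\Lambda.$$

Let $\beta^0$ be the restriction of $\beta^*$ to $K$. If $\lambda\in\Lambda$ and $\lambda+A$ meets $G$, then $-1\le\lambda_k\le J_k$ for all $k$. So all points $\lambda-rj$, $j\in\{0,1\}^n$, lie in $K$, and

$$\alpha_\lambda(\beta^0)=\cos\frac{2\pi\varphi(\lambda)}P,\qquad|\alpha_\lambda(\beta^0)|\ge\sin\frac\pi{2q}\ge\frac1q. \tag{12}$$

The estimate holds because $\varphi(\lambda)/r$ is an integer and $q$ is odd. For $x\in\mathbb Z^n$ put

$$g(x):=\sum_{\mu\in\Lambda}\beta^*_\mu\,\chi(x-\mu)+\begin{cases}\eta_a\cos(2\pi\varphi(\lambda)/P),&x=\lambda+a,\ \lambda\in\Lambda,\ a\in A,\\0,&x\text{ a hole}.\end{cases}$$

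If $z\in\mathbb Z^n$ and $\varphi(z)\equiv0\bmod P$, then $z\in\Lambda$ and $g(x+z)=g(x)$. So $g(x)$ depends only on $\varphi(x)\bmod P$. For $x\in G$ only indices $\mu\in K$ contribute to the sum, which therefore equals $(B\beta^0)(x)$.

*The perturbation.* Let $C\ge1$ be a common upper bound, over all $t\in[-1,1]^G$, for

$$\sum_{\lambda\in L}|\alpha_\lambda(\beta^0)|,\qquad\|\psi\|_\infty\sum_{\lambda\in L}|\alpha_\lambda(\gamma(t))|,\qquad\max_{x\in G}|(B\gamma(t))(x)|.$$

These quantities do not depend on $s$ or on any other output of Lemma 1. We may therefore fix

$$\kappa:=\frac1{4qC},\qquad\delta:=\frac\kappa{4C}.$$

For $t\in[-1,1]^G$ let $\alpha^t_\lambda:=\alpha_\lambda(\beta^0+\kappa\varepsilon\gamma(t))$. Then $\sum_\lambda|\alpha_\lambda^t|\le2C$, because $\varepsilon\le\|\psi\|_\infty$. Define $t^\lambda\in[-1,1]^A$ by $t^\lambda_a:=t_{\lambda+a}$ if $\lambda+a\in G$, and $t_a^\lambda:=0$ otherwise. The network

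$$F_t(x):=\sum_{\lambda\in L}\alpha^t_\lambda\,\sigma\big(p_{t^\lambda}(x-\lambda)\big)$$

depends continuously on $t$. By Lemma 1(i) and (10),

$$F_t(x)=(B\beta^0)(x)+\kappa\varepsilon(B\gamma(t))(x)+\sum_{\lambda\in L}\alpha_\lambda^t\,\psi\big(p_{t^\lambda}(x-\lambda)\big).$$

Let $\mathcal R$ be the part of the last sum with $x-\lambda\notin A$. Lemma 1(ii) gives $|\mathcal R|\le2C\delta\varepsilon=\kappa\varepsilon/2$.

Now let $x\in G$ and $t_x=\pm1$. If $x$ is a hole, (11) gives $F_t(x)-g(x)=\kappa\varepsilon t_x+\mathcal R$. So (8) holds with $s_x:=1$ and $\varepsilon':=\kappa\varepsilon/2$.

If $x=\lambda+a$ with $\lambda\in\Lambda$ and $a\in A$, put $u:=\psi(p_{t^\lambda}(a))$. Then

$$F_t(x)-g(x)=\alpha_\lambda(\beta^0)(u-\eta_a)+\kappa\varepsilon\big((B\gamma(t))(x)+\alpha_\lambda(\gamma(t))\,u\big)+\mathcal R.$$

With $s_x:=\operatorname{sgn}\alpha_\lambda(\beta^0)$, Lemma 1(iii) and (12) yield

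$$s_xt_x(F_t(x)-g(x))\ge\frac\varepsilon q-2C\kappa\varepsilon-\frac{\kappa\varepsilon}2=\frac\varepsilon{2q}-\frac{\kappa\varepsilon}2\ge\varepsilon'.$$

Lemma 2 completes the proof. ■

For hyperbolic units with irregular $\sigma$, we also need the fact that a multiplication table has few distinct entries. This goes back to Erdős (1955). We include the usual argument in the form required here.

**LEMMA 5.** *There is an absolute constant $C_0$ such that, for integers $X,Y\ge m\ge16$, the products $ij$ of integers $1\le i\le X$ and $1\le j\le Y$ take at most $C_0XY/\log\log m$ values.*

*Proof.* Let $\ell:=\log\log m$, and let $\Omega_m(i)$ count with multiplicity the prime factors of $i$ not exceeding $m$. The Turán–Kubilius inequality and Mertens' estimate (cf. Tenenbaum, 1995, Chapters III.3 and I.1) give

$$\sum_{i\le X}(\Omega_m(i)-\ell)^2=O(X\ell)$$

uniformly for $X\ge m\ge16$. Call $i$ exceptional if $|\Omega_m(i)-\ell|\ge\ell/3$. There are $O(X/\ell)$ exceptional numbers up to $X$. Hence only $O(XY/\ell)$ pairs $(i,j)$ have an exceptional member. Every other pair has $\Omega_m(ij)>4\ell/3$, so its product is one of the $O(XY/\ell)$ exceptional numbers up to $XY$. ■

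We can now state the main result.

**THEOREM 1.** *Let $n\ge2$ and let $\sigma$ be saturating, with $0<\sigma(0)<1$ in the hyperbolic case. Then arbitrary real data on $G$ can be interpolated exactly with*

$$W\le\frac1r\prod_{k=1}^n(m_k+3r)+E \tag{13}$$

*hidden units, where $r=n+2$ for hyperbolic units and $r=2^n+1$ for general units. One may take*

(a) *$E=1+\sum_kc_kJ_k$ for general units, and also for hyperbolic units if $\sigma$ is real analytic on $\mathbb R$ or piecewise polynomial with finitely many pieces;*

(b) *$E=2C_0P^2M/\log\log m$ for hyperbolic units with no further condition on $\sigma$, if $m\ge16$.*

*In all cases $W\le(1+o(1))M/r$ for fixed $n$ and $m\to\infty$. In case* (a) *the $o(1)$ is $O(1/m)$. If $\sigma$ is locally Lipschitz, then $W\ge M/r$ for every grid, so that*

$$\lim_{m\to\infty}\frac WM=\frac1{n+2}\ \ \text{(hyperbolic)},\qquad\lim_{m\to\infty}\frac WM=\frac1{2^n+1}\ \ \text{(general)}. \tag{14}$$

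*Proof.* Let $g$ be the function of Lemma 4. By Lemma 2, (13) follows if $g$ is a limit of networks with at most $E$ units.

In case (a), $g$ is a function of $\varphi$, which takes at most $1+\sum_kc_kJ_k$ values on $G$. So Lemma 3(a) or 3(c) applies. This number is $O(M/m)$ because $n\ge2$.

In case (b), consider the hyperbolic polynomial $y(x):=\prod_k(1+Pc_kx_k)$. Its values on $G$ are positive integers, and

$$y(x)\equiv1+P\varphi(x)\pmod{P^2}. \tag{15}$$

Hence $y(x)$ determines $\varphi(x)\bmod P$, and therefore $g(x)$. The first two factors of $y$ are at most $Pm_1$ and $2Pm_2$, and the product of the others takes at most $M/(m_1m_2)$ values. By Lemma 5, $y$ takes at most $2C_0P^2M/\log\log m$ values. So Lemma 3(b) applies.

The lower bound is the usual parameter count. If $\sigma$ is locally Lipschitz, $\mathcal N_N$ is the image of $\mathbb R^{rN}$ under a locally Lipschitz map. It therefore has Lebesgue measure zero in $\mathbb R^G$ when $rN<M$. ■

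The bound (13) is effective when the sides of the grid are long compared with $r$. In high dimensions, symmetry can take the place of periodicity. Let $D(d)$ be the least size of a set $\Gamma\subset\{0,1\}^d$ such that every binary word of length $d$ has Hamming distance at most one from $\Gamma$. Kabatyanskii and Panchenko (1988) proved that

$$D(d)=(1+o(1))\,\frac{2^d}{d+1},\qquad d\to\infty. \tag{16}$$

**THEOREM 2.** *Let $\sigma$ satisfy the standing assumptions, and let $m_1=\dots=m_n=m$ be even. Then*

$$W\le(m/2)^n+\binom{m+n-1}n\qquad\text{(general)}, \tag{17}$$

$$W\le M\big(2^{l-n}D(n-l)+(l+1)2^{-l}\big),\quad1\le l<n\qquad\text{(hyperbolic)}. \tag{18}$$

*If $\sigma$ is locally Lipschitz, then $rW/M\to1$ as $M=m^n\to\infty$ in any manner with $n\ge2$ and $m$ even, provided that $m\ge4$ in the general case.*

*Proof.* For $z\in G$ define $\pi_z:\mathbb Z^n\to\mathbb Z^n$ by $\pi_z(x)_k:=z_k+(-1)^{z_k}x_k$. Since $m$ is even, $\pi_z(A)\subset G$.

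For general units put $l:=n$, and let $Z$ consist of the $(m/2)^n$ points of $G$ with even coordinates. For hyperbolic units take an optimal $\Gamma\subset\{0,1\}^{n-l}$, and let $Z$ consist of the $M2^{l-n}D(n-l)$ points $z\in G$ with $(z_{l+1},\dots,z_n)\bmod2\in\Gamma$.

In both cases the sets $\pi_z(A)$, $z\in Z$, cover $G$. For general units they are the $2\times\dots\times2$ blocks. For hyperbolic units, a point $x\in G\setminus Z$ is turned into some $z\in Z$ by replacing one coordinate $x_k$ by $x_k+(-1)^{x_k}$, and then $x=\pi_z(e_k)$.

Let $N:=\#Z$ and apply Lemma 1 with $\delta:=1/(2N)$. Put $\eta_x:=0$ for $x\notin A$, $U(x):=\mathbf 1(sS(x))+\eta_x$, and $t_a^z:=t_{\pi_z(a)}$. Define

$$F_t(x):=\sum_{z\in Z}\sigma\big(p_{t^z}(\pi_z^{-1}x)\big),\qquad g(x):=\sum_{z\in Z}U(\pi_z^{-1}x).$$

Let $t_x=\pm1$. Each $z$ with $x\in\pi_z(A)$ contributes at least $\varepsilon$ to $t_x(F_t(x)-g(x))$, and there is at least one such $z$. Each other $z$ contributes at least $-\delta\varepsilon$. So (8) holds with $\varepsilon'=\varepsilon/2$, and $g$ is an interior point of $\mathcal N_N$.

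Both $U$ and $Z$ are invariant under permutations of the first $l$ coordinates, and hence so is $g$. Choose positive, algebraically independent numbers $\tau_l,\dots,\tau_n$. Put $\tau_k:=\tau_l$ for $k<l$, and let $y(x):=\prod_k(x_k+\tau_k)$. By unique factorization of polynomials, two grid points have the same value of $y$ exactly when they differ by a permutation of the first $l$ coordinates. Thus $g$ is a function of $y$, and the number of values of $y$ is

$$\binom{m+l-1}l\,m^{n-l}=M\prod_{i=1}^l\frac{m+i-1}{im}.$$

The last product is nonincreasing in $m$. It is at most $(l+1)2^{-l}$ for $m\ge2$, and at most $\binom{l+3}34^{-l}$ for $m\ge4$. Lemmas 2 and 3 now give (17) and (18).

For general units and $m\ge4$ we obtain

$$\frac{rW}M\le(1+2^{-n})\Big(1+\binom{n+3}32^{-n}\Big).$$

For hyperbolic units take $l=\lceil2\log_2n\rceil$ in (18) and use (16). In both cases $rW/M\le1+o(1)$ as $n\to\infty$, uniformly in $m$. Theorem 1 handles any finite set of dimensions and supplies the lower bound. ■

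REMARKS. First, neither continuity nor the condition $n\ge2$ can be omitted. For $\sigma=\mathbf 1$ there are only finitely many functions $\sigma\circ p$ on $G$. So $\mathcal N_N$ is a finite union of subspaces of dimension at most $N$, and $W\ge M$. For $n=1$, take the ramp $\sigma(\xi)=\min\{1,(\xi+\frac12)_+\}$, which satisfies (4). A network with $N$ units is then piecewise linear with at most $2N$ breakpoints, while the data $(-1)^x$ require $M-2$ breakpoints. So $W\ge(M-2)/2$, although $r=3$.

Second, if $\psi$ has bounded support, then $\mathcal R=0$ in Lemma 4, and the equation $F_t=f$ can be solved directly for $f$ near $g$. At the holes, $t_h=(f(h)-g(h))/(\kappa\varepsilon)$. One forward substitution then gives all output weights. Each remaining $t_x$ is determined by its own scalar equation.

Third, several ingredients are borrowed. Identity (10) is a form of Lenze's (1994, Lemma 1) iterated difference formula. The idea of fitting some points with the plateaus of sigmoids and others with their sloping parts appears in Sontag (1992). The passage from an interior point to all data by subtracting a second network is used by Zhang et al. (2021) and Madden and Thrampoulidis (2024); cf. also Bubeck et al. (2020). There it doubles the width, whereas here the interior point is constructed so that the second network is negligible. Packings defined by a linear congruence are classical (cf. Stein & Szabó, 1994), as is the generation of polynomials as limits of networks (cf. Pinkus, 1999).

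## 3. EXAMPLES

The integrated B-splines used by Lenze (1994) are piecewise quadratic and take the value $\frac12$ at the origin. They are saturating and Lipschitz for every finite positive scaling factor. Theorem 1(a) and the lower bound therefore apply to them, and likewise to the logistic function.

In the plane, $\varphi(x)=x_1+2x_2$ for both types. A hyperbolic unit controls three points forming an L, and the holes are given by $\varphi\equiv3\bmod4$. A general unit controls a $2\times2$ square, and the holes are given by $\varphi\equiv4\bmod5$. Asymptotically, each unit thus stores four or five values, respectively.

The following table compares the size of Lenze's network with the range for $W$ given by Theorem 1. The first grid is that of his multigroup discriminant problem, where the boundary terms still dominate.

| Grid | Lenze (1994) | $W$, hyperbolic units | $W$, general units |
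|---|---|---|---|
| $21^2$ | 484 | 111 to 333 | 89 to 320 |
| $1000^2$ | 1,002,001 | 250,000 to 259,034 | 200,000 to 209,043 |
| $256^3$ | 16,974,593 | 3,355,444 to 3,982,033 | 1,864,136 to 2,520,140 |

As a last example, consider the Boolean cube $\{0,1\}^n$, which generalizes the domain of the XOR-problem. Theorem 2 shows that the least number of hyperbolic units realizing all real functions on it is $(1+o(1))2^n/(n+2)$. For $n=25$ take $l=10$ and the Hamming code, for which $D(15)=2^{11}$. Then the $33{,}554{,}432$ values require at least $1{,}242{,}757$ and at most $2{,}457{,}600$ units.

## 4. CONCLUSIONS

On regular training sets in two or more dimensions, three-layer sigma-pi networks interpolate asymptotically one real value per parameter. Compared with Lenze's theorem, this divides the number of hidden units by $n+2$ if the hyperbolic structure is kept, and by $2^n+1$ if general sigma-pi units are allowed. For locally Lipschitz activations neither factor can be improved.

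The price is that the hidden weights depend on the data, as they must in any scheme with fewer than $M$ units. We have proved nothing about the size of the weights or about the behaviour of the networks between grid points. Whether the optimal width is compatible with good error estimates there remains open.
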